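# Szemerédi Histograms and a Sharp Threshold for Instance-Optimal Estimation of Bounded Densities on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation without smoothness. The density lives on a grid with $m$ points on each of $D\ge2$ axes and is bounded by $B>1$, where $D$ and $B$ are fixed. The benchmark is an oracle that has $n$ observations and knows the density up to a relabeling of each axis. We determine how many observations are needed to match its Kullback–Leibler risk up to $o(1)$, uniformly over all such densities. For $n=s(e/B)m\log m$ with $s>0$ fixed, the answer is $(1+o(1))n$ if $s<1/D$, $m^{Ds+o(1)}$ if $1/D\le s\le1$, and $m^{D+o(1)}$ if $s>1$. A Bayesian mixture of Szemerédi histograms attains these bounds, although we give no efficient algorithm for it. The proofs rest on two regularity lemmas in which the number of parts is governed by the capacity of the Poisson channel.

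## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ in $D$ variables. Imaizumi, Maehara and Yoshida [13] asked how efficiently $f$ can be estimated when it has no smoothness. They proposed histograms on Szemerédi partitions, whose cells are products of arbitrary subsets of the axes. Such histograms group coordinate values by their behavior and ignore their order.

They state an $L^1$ rate of about $(\log n)^{-1/2}$ for all bounded densities. That statement cannot hold, since every estimator converges arbitrarily slowly on some bounded density [3, 7]. The weak regularity lemma controls the cut norm, and [13] uses it as an $L^1$ bound. The underlying question remains: do Szemerédi histograms extract everything that can be learned without using the order of the coordinates?

We make this precise with an oracle that knows $f$ up to a permutation of each axis. Its risk is the smallest risk at $f$ of any method that ignores the order, even a method designed for that one $f$. For a single discrete variable, a universal estimator matches this oracle for every alphabet size [18, 22]. For two or more variables, we show that this is possible only up to a sharp threshold.

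Our results concern densities on $[m]^D$ bounded by $B$, with $D\ge2$ and $B>1$ fixed and $m\to\infty$. Put
$$n^*=\frac{e}{DB}\,m\log m .$$

- **Below the threshold, the oracle's knowledge has negligible value.** For $m\le n\le(1-\varepsilon)n^*$, a mixture of Szemerédi histograms with $n+o(m)$ observations matches the oracle's Kullback–Leibler risk up to $O(m^{-c})$. Its $L^1$ risk is at most twice the oracle's, plus $O(m^{-c})$.
- **Above the threshold, it is worth polynomially many observations.** For $n=\beta n^*$ with $\beta\ge 1$ fixed, the sample size needed to match the oracle is $m^{\min(\beta,D)+o(1)}$.
- **One partition captures what the oracle learns.** For $n\ge m$ and $K\ge e^{(1+\varepsilon)Bn/(em)}$, some step function with $K$ parts per axis approximates $f$ as well as the oracle does, up to $O(K^{-c})$. This holds in $L^1$, and the constant $B/e$ is optimal.

## 2 Preliminaries

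### 2.1 Notations

Let $[m]=\{1,\dots,m\}$. Integrals and $L^1$ norms of functions on $[m]^D$ refer to the uniform probability measure. For an integer array $z$, let $|z|=\sum_x|z_x|$. We write $\mathrm{KL}$, $\mathrm{TV}$, $H$ and $I$ for Kullback–Leibler divergence, total variation, entropy and mutual information. Logarithms are natural.

Throughout, $D\ge2$, $B>1$ and $\varepsilon\in(0,1)$ are fixed, and $m\ge2$. Positive constants $c,C$ depend only on $D,B,\varepsilon$, and on $s$ where it appears. They may change between lines. We set
$$\kappa(n)=\frac{Bn}{em}.$$

### 2.2 Density Estimation Problem

Let $\mathcal F$ be the set of $f:[m]^D\to[0,B]$ with $\int f=1$. A *relabeling* is a tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of permutations of $[m]$. We write $f^\sigma(x)=f(\sigma_1(x_1),\dots,\sigma_D(x_D))$.

Draw $\sigma$ uniformly, and then draw $X^n=(X_1,\dots,X_n)$ independently from $f^\sigma$. The *oracle risks* are
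$$r_n(f)=\inf_h E\,\mathrm{KL}(f^\sigma\|h(X^n)),\qquad r_n^{(1)}(f)=\inf_h E\|f^\sigma-h(X^n)\|_1 .$$
The estimator $h$ may depend on $f$. It returns a density in the first definition and any real function in the second. Both risks are nonincreasing in $n$. The first infimum is attained by $p_n=E[f^\sigma\mid X^n]$.

An estimator that commutes with relabelings has the same risk at every $f^\sigma$, so its risk at $f$ is at least $r_n(f)$. Equality holds for $p_n$.

The grid imposes no smoothness. If $f\le B$ is a measurable density on $[0,1]^D$ with grid average $f_m$, then every grid histogram $g$ satisfies
$$\mathrm{KL}(f\|g)=\mathrm{KL}(f\|f_m)+\mathrm{KL}(f_m\|g).$$
Our comparisons of Kullback–Leibler risks therefore apply to all such $f$, provided that the estimators and the oracle use binned data and return grid histograms.

### 2.3 Szemerédi Partitions

Colorings $\chi_1,\dots,\chi_D:[m]\to[K]$ divide the grid into $K^D$ product cells. A *$K$-step function* has the form
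$$(a\circ\chi)(x)=a(\chi_1(x_1),\dots,\chi_D(x_D)),\qquad a:[K]^D\to\mathbb R .$$
A *Szemerédi histogram* is a step function that is a density. The parts need not have equal sizes.

## 3 Bayesian Szemerédi Density Estimator

Define a prior $\Pi$ as follows.

1. Draw $K\ge1$ with probability $1/(K(K+1))$.
2. Color every point of every axis independently and uniformly from $[K]$.
3. Draw the entries of $\theta\in(0,1)^{[K]^D}$ independently and uniformly.
4. Return $g=(\theta\circ\chi)/\int\theta\circ\chi$.

Let $q_t$ be the posterior mean of $g$ after $t$ observations. To compete with the $n$-sample oracle using $N>n$ observations, we use
$$\widehat f_{n,N}=\frac1{N-n}\sum_{t=n}^{N-1}q_t .$$
This estimator needs neither $B$ nor a partition size. Block-model priors are standard [17], and the averaging of predictive densities is Barron's device [2].

Write $R_t(f)=E_f\,\mathrm{KL}(f\|q_t)$.

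## 4 Convergence Analysis

Proofs not given here are in the supplementary material.

### 4.1 Regret Below the Threshold

Our first regularity lemma approximates the sample itself. For $\nu>0$ and a uniform relabeling $\sigma$, let $Z$ have conditionally independent entries
$$Z_x\sim\mathrm{Poi}(\nu f^\sigma(x)/m^D).$$
Define $Z^a$ in the same way with $a\circ\chi$ in place of $f^\sigma$, where all colors are independent and uniform.

**Lemma 1** (Regularity for samples). *Let $f\in\mathcal F$, $K\le m$ and $\log K\ge(1+\varepsilon)\kappa(\nu)$. There are $a:[K]^D\to[0,B]$ and a coupling such that*
$$E|Z-Z^a|\le C(\nu+m)\big(K^{-c}+\sqrt{K/m}\big).$$

This model has $K^D$ parameters. They are cheap to learn when $K^D\ll n$, which explains the threshold $n^*$.

**Theorem 1.** *Let $n_\varepsilon=\lfloor(1-\varepsilon)n^*\rfloor$. For every $f\in\mathcal F$, the regrets $R_t(f)-r_t(f)$ are nonnegative and*
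$$\sum_{t<n_\varepsilon}\big(R_t(f)-r_t(f)\big)\le Cm^{1-c}. \tag{1}$$
*Consequently, for $n<N\le n_\varepsilon$ and $\Delta=Cm^{1-c}/(N-n)$,*
$$E_f\,\mathrm{KL}(f\|\widehat f_{n,N})\le r_n(f)+\Delta,\qquad E_f\|f-\widehat f_{n,N}\|_1\le2r_n^{(1)}(f)+\sqrt{2\Delta}.$$

By (1), $q_t$ is within $m^{-c/2}$ of the oracle with the *same* sample size, for all but $Cm^{1-c/2}$ values of $t<n_\varepsilon$.

### 4.2 Selection of the Partition Size

Our second regularity lemma gives an $L^1$ approximation by a single partition.

**Theorem 2.** *Let $f\in\mathcal F$, $n\ge m$ and $\log K\ge(1+\varepsilon)\kappa(n)$. There are a $K$-step density $g$ and a $K$-step function $g'$ with*
$$\mathrm{KL}(f\|g)\le r_n(f)+CK^{-c},\qquad \|f-g'\|_1\le r_n^{(1)}(f)+CK^{-c}.$$

The mixture adapts to this $K$.

**Corollary 1.** *Under the assumptions of Theorem 2, for every $N>n$,*
$$E_f\,\mathrm{KL}(f\|\widehat f_{n,N})\le r_n(f)+CK^{-c}+C\,\frac{m\log K+K^D\log N}{N-n}.$$

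### 4.3 Minimax Optimality

Fix $s>0$ and let $n=\lceil s(e/B)m\log m\rceil$.

**Theorem 3.** *For all large $m$ there is $\mathcal F_0\subset\mathcal F$ with the following properties.*

(a) *Both $r_n(f)$ and $r_n^{(1)}(f)$ tend to zero uniformly on $\mathcal F_0$.*

(b) *Every estimator using at most*
$$\max\Big\{(1-\varepsilon)n,\ \min\big(m^{(1-\varepsilon)s},m\big)^D\Big\}$$
*observations has $L^1$ risk at least $c$ at some $f\in\mathcal F_0$.*

(c) *If $s\le1$, some $f\in\mathcal F_0$ has $L^1$ distance at least $c$ from every $K$-step function with $K\le m^{(1-\varepsilon)s}$.*

Part (c) shows that the constant $B/e$ in Theorem 2 is optimal. Parts (a) and (b) rule out matching the oracle even within a constant factor at those sample sizes.

Say that $N=N(m)$ *suffices* if some estimators using $N$ observations satisfy
$$\limsup_{m\to\infty}\ \sup_{f\in\mathcal F}\big(E_f\,\mathrm{KL}(f\|\widehat f)-r_n(f)\big)\le0 .$$

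**Theorem 4** (Sample size needed to match the oracle). *For fixed $D\ge2$, $B>1$, $s>0$ and $\varepsilon\in(0,1)$, the following holds.*

| Range | Suffices | Does not suffice |
|---|---|---|
| $s<1/D$ | $n+m^{1-c}$, for some $c>0$ | $(1-\varepsilon)n$ |
| $1/D\le s\le1$ | $m^{Ds+\varepsilon}$ | $m^{Ds-\varepsilon}$ |
| $s>1$ | any $N$ with $N/m^D\to\infty$ | $m^D$ |

*Proof.* The last column follows from Theorem 3, with a smaller $\varepsilon$ if needed, and Pinsker's inequality. Sufficiency in the first row follows from Theorem 1. For the second row, apply Corollary 1 with $K=\lceil m^{s+\varepsilon/(2D)}\rceil$. For the third, the add-one histogram has risk at most $\log\frac{N+m^D}{N+1}$, by Jensen's inequality and $E[1/(1+\mathrm{Bin}(N,p))]\le1/((N+1)p)$. ∎

The mixture also works in the third row once $N/(m^D\log m)\to\infty$. This follows from inequality (6) below with $g=f$ and $K=m$.

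### 4.4 Discussions

The minimax risk over a class closed under relabeling is at least the supremum of $r_n$ over that class. Likewise, the Bayes risk of a relabeling-invariant prior is at least its average of $r_n$. Hence, for $m\le n\le(1-\varepsilon)n^*$, one estimator with $o(m)$ extra observations is within $o(1)$ of optimal for every such subclass of $\mathcal F$ and every such prior on $\mathcal F$. Examples include block models with any number of blocks, low-rank densities, and densities that become smooth or monotone after reordering. The range includes $n\asymp m$, where optimal risks are typically of constant order and rates up to constants do not distinguish estimators.

Above the threshold, the oracle gains an advantage by decoding. The observations sharing one coordinate value pass through a Poisson channel of capacity $\kappa(n)$ [6, 14, 24]. From them, the oracle can identify one of about $e^{\kappa(n)}$ labels. It then consults a table with about $e^{D\kappa(n)}$ entries, which a universal estimator must learn from data.

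## 5 Comparison with Related Work

Comparison with a relabeling oracle goes back to compound decision theory [21]. The closest results are those of Orlitsky and Suresh [18] for Kullback–Leibler loss and Valiant and Valiant [22] for $L^1$ loss. Their oracle knows the probabilities up to an arbitrary permutation of the sample space. On a grid, this discards the product structure that our oracle retains. Falahatgar et al. [8] study competitive estimation for $N$-gram models.

For network models, [9, 15] obtain minimax rates up to constants over block and smooth classes. Abbe and Sandon [1] recover a fixed number of communities without knowing the model parameters. A uniform rate $(\log n)^{-1/2}$ does hold for graphons in the cut distance [16]. These results do not compare with the best estimator for each individual array.

| Setting | Benchmark | Guarantee |
|---|---|---|
| One discrete variable [18, 22] | Relabeling oracle | Vanishing regret for every alphabet size |
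| Block or smooth graphons [9, 15] | Worst case in the class | Rates up to constants |
| Bounded densities on $[m]^D$ (this paper) | Oracle relabeling each axis | Sharp threshold and exact exponent |

We use several existing ideas:

- Soft covering [10, 12, 23] and channel simulation by rejection sampling [11].
- Comparison of sparse random graphs in edit distance [4].
- Continuity of entropy under couplings [19].
- Removal of posterior correlations by revealing a few variables [5, 20].

The forms needed here are proved below.

## 6 Conclusion

For bounded densities on a grid, Szemerédi histograms capture asymptotically everything that a method ignoring the order of the coordinates can learn. Matching the best such method costs a negligible number of extra observations below $n^*$, and polynomially many more above it. We leave open what is achievable in polynomial time, and what happens in the critical window around $n^*$.

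# Supplementary Material

## A The Information in One Slice

A *slice* of a count array is obtained by fixing one coordinate. Let $W_1,\dots,W_m$ be laws of vectors of $m^{D-1}$ independent Poisson variables, each with mean at most $\mu=B\nu/m^D$. For $S\subset[m]$, let $W_S$ be the average of $W_u$ over $u\in S$. Put $\overline W=W_{[m]}$ and $\phi_u=W_u/\overline W$. Let $\phi=\phi_U(Y)$, where $U$ is uniform and $Y\sim W_U$.

**Lemma 2.** *Let $\eta\in(0,1]$ and $\log\tau\ge(1+\eta)\kappa(\nu)$. Then, for some $c(\eta)>0$,*
$$\rho:=E\min(1,\phi/\tau)\le\tau^{-c(\eta)}.$$
*In particular, $\Pr(\phi>\tau)\le\rho$. If $S$ is a uniform subset of a fixed size at least $\tau$, then $E\,\mathrm{TV}(W_S,\overline W)\le\frac32\sqrt\rho$.*

*Proof.* Set $\delta=\log(1+\eta/2)$, $\alpha=1/(1-\delta)$ and
$$v=\alpha^{-1/(\alpha-1)}=(1-\delta)^{(1-\delta)/\delta}\le e^{\delta-1}.$$
Let $V$ be the product Poisson law with all means $\mu v$. Write the means of $W_u$ as $\mu a_j$ with $a_j\in[0,1]$. Since $v^{1-\alpha}=\alpha$ and $\mu m^{D-1}=e\kappa(\nu)$,
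$$E_V(W_u/V)^\alpha=\exp\Big(\mu\sum_j\big[\alpha(a_j^\alpha-a_j)+(\alpha-1)v\big]\Big)\le\exp\big((\alpha-1)e^\delta\kappa(\nu)\big).$$
Hölder's inequality gives $E_UW_U^{1+\delta}\le\overline W^{\delta}(E_UW_U^\alpha)^{1/\alpha}$ pointwise. By Jensen's inequality under $V$,
$$E\phi^\delta\le\sum_y\big(E_UW_U(y)^\alpha\big)^{1/\alpha}\le\big(E_UE_V(W_U/V)^\alpha\big)^{1/\alpha}\le\exp\big(\delta e^\delta\kappa(\nu)\big).$$
Thus $\rho\le\tau^{-\delta}E\phi^\delta\le\tau^{-\delta\eta/(2+2\eta)}$.

For the last claim, split $\phi_u$ according to whether it exceeds $\tau$. Sampling without replacement does not increase the variance of a sample mean. So the part at most $\tau$ contributes at most
$$\big(E[\phi1_{\phi\le\tau}]/\tau\big)^{1/2}\le\sqrt\rho$$
to $E\sum_y|W_S(y)-\overline W(y)|$. The other part contributes at most $2\Pr(\phi>\tau)\le2\rho\le2\sqrt\rho$. ∎

## B Proof of Lemma 1

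Choose independent uniform $K$-subsets $S_1,\dots,S_D$ of $[m]$. Define $Z^{(k)}$ like $Z$, except that on each axis $l\le k$ the permutation is replaced by independent uniform labels from $S_l$. Then $Z^{(0)}$ has the law of $Z$. Given the subsets, $Z^{(D)}$ has the law of $Z^a$, where $a$ is the restriction of $f$ to $S_1\times\dots\times S_D$.

To couple $Z^{(k-1)}$ and $Z^{(k)}$, give them the same labels on all axes other than $k$, and condition on those labels. They are independent of $S_k$. A slice along axis $k$ with label $u$ then has a law $W_u$ as in Section A.

Generate the slices $Y_i$ and $Y_i'$ of the two arrays in order. Given the past, $Y_i$ must have law $W_{J_i}$, where $J_i$ is the set of labels not yet used by $\sigma_k$. The slice $Y_i'$ must have law $W_{S_k}$. Couple these laws maximally, and then draw $\sigma_k(i)$ from its conditional law given $Y_i$ and $J_i$. Both arrays have the required distributions.

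The set $J_i$ is uniform of size $m-i+1$. When this size is at least $K$, Lemma 2 with $\tau=K$ gives $\Pr(Y_i\ne Y_i')\le3K^{-c}$. Hence
$$\frac1m\sum_i\Pr(Y_i\ne Y_i')\le3K^{-c}+K/m .$$
Both $|Y_i|$ and $|Y_i'|$ are stochastically dominated by $\mathrm{Poi}(B\nu/m)$, so their $L^2$ norms are at most $1+B\nu/m$. Cauchy–Schwarz yields
$$E|Z^{(k-1)}-Z^{(k)}|\le2(m+B\nu)\big(3K^{-c}+K/m\big)^{1/2}.$$
Given the subsets, compose the $D$ couplings. Some choice of subsets has total cost at most the average. ∎

## C Proof of Theorem 1

Let $P^t$ and $Q^t$ be the densities of $X^t$ under the relabeling mixture of $f$ and under $\Pi$, respectively. Since $\Pi$ is invariant, $R_t(f^\sigma)=R_t(f)$. Therefore
$$R_t-r_t=E\,\mathrm{KL}(p_t\|q_t)\ge0,\qquad \sum_{t<n}(R_t-r_t)=\mathrm{KL}(P^n\|Q^n). \tag{2}$$
To prove (1), take $n=n_\varepsilon$, which we may assume is positive, and $K=\lceil m^{(1-\varepsilon/2)/D}\rceil$. Then $\log K\ge(1+\varepsilon/2)\kappa(n)$.

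**Step 1: from the coupling to divergence.** Take $a$ from Lemma 1 with $\nu=n$, and let $a'=a+1/n$. This change adds one point in expectation. So $Z$ and $Z'=Z^{a'}$ have a coupling with
$$w:=E|Z-Z'|\le Cm^{1-c}.$$
Their probability mass functions $P$ and $Q$ satisfy
$$\mathrm{KL}(P\|Q)=E\log\frac{Q(Z')}{Q(Z)}+H(Z')-H(Z). \tag{3}$$

Under $Q$, every Poisson mean lies between $m^{-D}$ and $n(B+1)$. Removing a point from a cell with count $z_x$ thus multiplies $Q$ by at most $z_xm^D$. Adding a point multiplies it by at most $n(B+1)$. Move from $Z$ to $Z'$ by removals followed by additions. The first term of (3) is then at most
$$Cw\log m+E\sum_x\log(Z_x!).$$
Since $\log z!\le z(z-1)$, the last expectation is at most $B^2n^2/m^D\le C\log^2m$.

Next, $H(Z')-H(Z)\le H(Z'-Z)$. Compare the law of $Z'-Z$ with the law on integer arrays proportional to $(m^D+1)^{-|z|}$. Its normalizing constant is $(1+2m^{-D})^{m^D}\le e^2$. Gibbs' inequality gives $H(Z'-Z)\le2+w\log(m^D+1)$. Hence
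$$\mathrm{KL}(P\|Q)\le Cm^{1-c}. \tag{4}$$

**Step 2: the cost of not knowing $a'$.** List the points of each array in uniformly random order. This preserves (4). With $T\sim\mathrm{Poi}(n)$, the densities of a list $x^t$ become $\Pr(T=t)P^t(x^t)$ and
$$Q(t,x^t)=E_\chi\Big[e^{-n\int h}\,\frac{n^t}{t!}\prod_{i\le t}h(x_i)\Big],\qquad h=a'\circ\chi .$$

Suppose $a'\le(B+2)\theta\le a'+1/n$ entrywise. Given $K$, this event has prior probability $(n(B+2))^{-K^D}$. Put $\tilde h=(B+2)\theta\circ\chi$ and $g=\tilde h/\int\tilde h$. The expression in brackets is at most
$$e\cdot\Pr\Big(\mathrm{Poi}\big(n\textstyle\int\tilde h\big)=t\Big)\prod_ig(x_i)\le e\prod_ig(x_i).$$
Averaging over these $\theta$ gives $Q(t,x^t)\le e^AQ^t(x^t)$, where
$$A=1+\log(K(K+1))+K^D\log(n(B+2))\le Cm^{1-c}.$$

By (2), $\mathrm{KL}(P^t\|Q^t)$ is nondecreasing in $t$. Also $\Pr(T\ge n)\ge1/2$. Therefore
$$\mathrm{KL}(P\|Q)\ge\tfrac12\mathrm{KL}(P^n\|Q^n)-H(T)-A .$$
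Since $H(T)\le1+\log(n+1)$, this and (4) prove (1).

**Step 3: the risk bounds.** The Kullback–Leibler bound follows from (1), convexity and monotonicity of $r_t$.

For any estimator $h(X^t)$, Jensen's inequality gives $E\|h-p_t\|_1\le E\|h-f^\sigma\|_1$. Hence $E\|f^\sigma-p_t\|_1\le2r_t^{(1)}$. By invariance, (2) and Pinsker's inequality,
$$E_f\|f-q_t\|_1\le2r_t^{(1)}+\sqrt{2(R_t-r_t)} .$$
Average over $t$ and use concavity of the square root. ∎

## D Proofs of Theorem 2 and Corollary 1

If $K\ge m$, take $g=g'=f$. By adjusting $C$, we may also assume that $K$ exceeds any given constant. We prove the following for $K<m$.

**Claim.** *Let $h(X^n)$ be an estimator, and let $\ell(y,z)\in[0,M]$ whenever $y\in[0,B]$ and $z$ is a possible value of $h$. Some $K$-step function $g$, with values among those of $h$, satisfies*
$$\int\ell(f,g)\le E\int\ell(f^\sigma,h)+CMK^{-c}.$$

Take $T\sim\mathrm{Poi}(\nu)$ observations, where $\nu=(1+\varepsilon/2)n$. Apply $h$ to the first $n$. If $T<n$, use an arbitrary possible output of $h$ instead. This has probability at most $C/n\le C/K$. Note that $\log K\ge(1+\varepsilon/4)\kappa(\nu)$.

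**Step 1: make the axes nearly independent.** Let $\mathcal G_j$ consist of the data and $j$ independent uniform grid points together with their images under $\sigma$. Let $\xi$ be a further independent uniform grid point. Put $U_k=\sigma_k(\xi_k)$ and $H_j^k=H(U_k\mid\xi,\mathcal G_j)$.

The coordinates of $\xi$ are independent. So, as information about $U_k$, the pairs $(\xi_l,U_l)_{l<k}$ are distributed as part of one more revealed point. This gives
$$I(U_k;U_1,\dots,U_{k-1}\mid\xi,\mathcal G_j)\le H_j^k-H_{j+1}^k .$$
Summing over $k$ and $0\le j<\lceil\sqrt m\rceil$ gives at most $D\log m$. Fix $j\le\sqrt m$ for which the sum over $k$ is at most $D(\log m)/\sqrt m$, and write $\mathcal G=\mathcal G_j$. That sum is the expected divergence of the conditional law of $(U_1,\dots,U_D)$ from the product of its marginals.

The matrices $\pi_k(i,u)=\Pr(\sigma_k(i)=u\mid\mathcal G)$ are doubly stochastic. By Pinsker's inequality,
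$$E\,m^{-D}\sum_{x,u}\ell(f(u),h(x))\prod_k\pi_k(x_k,u_k)\le E\int\ell(f^\sigma,h)+CMm^{-1/5}. \tag{5}$$

**Step 2: the posterior marginals are spread out.** Put $\tau_0=K^{1-4\eta}$ and $\tau_1=K^{1-\eta}$. Choose $\eta=\eta(\varepsilon)\in(0,1/4)$ small enough that $\log\tau_0\ge(1+\varepsilon/8)\kappa(\nu)$.

Fix an axis $k$ and let $L_i=\{u:\pi_k(i,u)>\tau_1/m\}$, so that $|L_i|\le m/\tau_1$. We show that
$$\zeta_k:=\frac1mE\sum_i\sum_{u\in L_i}\pi_k(i,u)=\frac1mE\,\#\{i:\sigma_k(i)\in L_i\}\le CK^{-c}.$$

Condition on the other permutations and on the locations of the revealed points. Given $\sigma_k$, the slices $Y_i$ are independent with laws $W_{\sigma_k(i)}$. Call $i$ *good* if $\phi_{\sigma_k(i)}(Y_i)\le\tau_0$. By Lemma 2, each index fails to be good with probability at most $K^{-c}$.

The lists $L_i$ depend only on the counts and the revealed images. There are at most $m^{D\sqrt m}$ candidate values for those images. Fix one candidate, without conditioning on it, and take the lists to be empty when it is incompatible with the counts. The lists are now functions of the counts.

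Let $w=\lceil mK^{-\eta}\rceil\ge m^{3/4}$ and fix $J\subset[m]$ of size $w$. Condition on the labels and slices outside $J$. The labels on $J$ form a uniform bijection onto the remaining $w$ labels. When all indices in $J$ are good, the joint mass of their slices is at most $\tau_0^w\prod_{i\in J}\overline W(y_i)$. For fixed slices, at most $(m/\tau_1)^w$ bijections respect the lists. Hence
$$\Pr\big(\text{every }i\in J\text{ is good and has }\sigma_k(i)\in L_i\big)\le\frac{(m\tau_0/\tau_1)^w}{w!}.$$

Take a union bound over $J$ and the candidates. The probability that at least $w$ good indices have $\sigma_k(i)\in L_i$ is at most
$$m^{D\sqrt m}\Big(\frac{e^2m^2\tau_0}{w^2\tau_1}\Big)^w\le m^{D\sqrt m}(e^2K^{-\eta})^w\le m^{D\sqrt m}\,2^{-m^{3/4}}\le C/m .$$
Thus $\zeta_k\le K^{-c}+w/m+C/m$, as required.

**Step 3: round to $K$ parts.** Condition on $\mathcal G$. Independently on each axis $k$, draw independent uniform indices $y^k_1,\dots,y^k_K$. For each label $u$, scan these indices and accept $y^k_j$ with probability
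$$\min\big(1,\ m\pi_k(y^k_j,u)/\tau_1\big).$$
Let $\chi_k(u)$ be the first accepted position, or $1$ if there is none.

Put $b_u=\sum_i\min(\pi_k(i,u),\tau_1/m)\le1$. Each trial succeeds with probability $b_u/\tau_1$. Given a success, the law of the accepted index is within $1-b_u$ of $\pi_k(\cdot,u)$ in total variation. By convexity, the probability of no success is at most
$$e^{-b_uK/\tau_1}\le1-b_u+e^{-K/\tau_1}.$$
Averaged over $u$ and $\mathcal G$, the total variation distance between the law of $y^k_{\chi_k(u)}$ and $\pi_k(\cdot,u)$ is therefore at most $2\zeta_k+e^{-K^\eta}$.

Now define the $K$-step function
$$g(u)=h\big(y^1_{\chi_1(u_1)},\dots,y^D_{\chi_D(u_D)}\big).$$
The axes were rounded independently, so $E\int\ell(f,g)$ exceeds the left side of (5) by at most $CMK^{-c}$. Some realization of $g$ proves the Claim.

**Proof of Theorem 2.** For $L^1$, clip the oracle to $[0,B]$ and use $\ell(y,z)=|y-z|$.

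For Kullback–Leibler loss, use
$$\ell(y,z)=y\log(y/z)-y+z,\qquad h=(1-1/K)p_n+1/K .$$
Then $M\le C\log K$, and the risk of $h$ is at most $r_n+2/K$. Finally, with $z=\int g$,
$$\int\ell(f,g)=\mathrm{KL}(f\|g/z)+z-1-\log z,$$
so normalizing $g$ does not increase the loss. ∎

**Proof of Corollary 1.** Replace the density from Theorem 2 by the cell averages of $f$ on the same partition. This does not increase the divergence, and it gives $g=a\circ\chi$ with $0\le a\le B$ and $\mathrm{KL}(f\|g)\le\log B$.

Consider the prior event that the number of colors is $K$, the coloring is $\chi$, and $a\le(B+1)\theta\le a+1/N$. On this event, the sampled density is at least $g/(1+1/N)$. By the chain rule,
$$\sum_{t<N}R_t\le N\,\mathrm{KL}(f\|g)+1+\log(K(K+1))+Dm\log K+K^D\log((B+1)N). \tag{6}$$
Drop the terms with $t<n$, divide by $N-n$, and use convexity. The extra term $n\log B/(N-n)$ is absorbed because $n\le Cm\log K$. ∎

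## E Proof of Theorem 3

**Construction.** Choose a constant $\gamma>0$ so small that
$$(1-\gamma)^{D+1}>1-\varepsilon/2,\qquad DB\gamma<1,\qquad (1-D\gamma)^{-1}\le B .$$
Set $K_0=\min(m,m^{(1-\varepsilon/2)s})$, $K=2\lfloor\gamma K_0/2\rfloor$ and $L=\lceil\log^3m\rceil$. On each axis, take the following disjoint classes:

- $K$ *signal* classes of size $w=\lfloor\gamma m/K\rfloor$;
- $L$ *probe* classes of size $\lfloor(1-\gamma)m/L\rfloor$.

The remaining labels are unused. Signal labels make up a fraction between $\gamma/2$ and $\gamma$.

Take codewords $A_1,\dots,A_K\subset[L]$ of size $\lfloor L/e\rfloor$, to be chosen below. Take a table $\omega:[K]^D\to\{0,1\}$ with $\omega(2j,\cdot)=1-\omega(2j-1,\cdot)$. Define $f_\omega(x)$ as follows.

1. If $x_k$ is in signal class $j$ and all other coordinates are probes, put $f_\omega(x)=B\,1\{l\in A_j\}$. Here $l$ is the probe class of $x_{k+1}$, with axes numbered cyclically.
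2. If all coordinates are signals, in classes $j_1,\dots,j_D$, put $f_\omega(x)=B\,\omega(j_1,\dots,j_D)$.
3. Elsewhere, use the constant that makes $\int f_\omega=1$.

The first two regions have total measure at most $D\gamma$. So the constant lies in $[0,B]$, and it does not depend on $\omega$. Let $\mathcal F_0$ consist of all relabelings of all $f_\omega$.

**Proof of (a).** First give the oracle side information $V$, which records for every index on every axis whether it is a signal, unused, or in a specified probe class. Then $H(V)\le Dm\log(L+2)=o(n)$.

Use $n'=\lfloor(1-\gamma)n\rfloor$ observations. Fix a signal index of class $j$, and consider the observations in its slice whose other coordinates are all probes. Their number is binomial with mean $(1+o(1))(1-\gamma)^Ds\log m$. With probability $1-o(1)$, it is at least
$$M=\lceil(1-\gamma)^{D+1}s\log m\rceil .$$
The probe classes on the next axis of the first $M$ such observations are independent and uniform on $A_j$. Decode by looking for the unique codeword that contains them all.

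Suppose the codewords are independent and uniform. The $M$ classes are distinct except with probability $O(M^2/L)=o(1)$. Another codeword contains $M$ given distinct classes with probability at most $e^{-M}$, and $Ke^{-M}\to0$. Hence some fixed code has error probability $o(1)$, averaged over $j$. Fix this code. It does not depend on $\omega$.

Knowing $\omega$ and $V$, the oracle now obtains a function $h$ with values in $[0,B]$ that equals $f_\omega^\sigma$ outside an expected $o(1)$ fraction of the grid. Let $r_t^V$ be its optimal Kullback–Leibler risk with $V$. The posterior mean minimizes the loss $\ell(y,z)=y\log(y/z)-y+z$, and $\ell(y,y+\eta)\le\eta$. Thus, for each fixed $\eta>0$,
$$r_{n'}^V\le E\int\ell(f_\omega^\sigma,h+\eta)\le\eta+o(1).$$

It remains to remove $V$. We have $r_t=I(\sigma;X_{t+1}\mid X^t)$ and $r_t^V=I(\sigma;X_{t+1}\mid X^t,V)$. Since $V$ is a function of $\sigma$, their difference is $I(V;X_{t+1}\mid X^t)$. These differences sum to at most $H(V)$. By monotonicity,
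$$r_n\le\frac1{n-n'}\sum_{t=n'}^{n-1}r_t\le r_{n'}^V+\frac{H(V)}{n-n'}\longrightarrow0,$$
uniformly in $\omega$. Finally, $r_n^{(1)}\le\sqrt{2r_n}$.

**Proof of (b) for $N\le K_0^D$.** Draw the $K^D/2$ free bits of $\omega$ independently and uniformly. Each bit controls a pair of blocks whose total probability is
$$B(w/m)^D\le B(2/K_0)^D,$$
whatever the value of the bit. With probability at least $c$, none of the $N$ observations falls in this pair. The bit is then conditionally uniform, so the expected absolute error at each point of the pair is at least $B/2$. These pairs cover measure at least $(\gamma/2)^D$. The Bayes $L^1$ risk is therefore at least $c$.

**Proof of (c) and the rest of (b).** If $K_0=m$, then $K_0^D\ge n$ for large $m$ and $s>1$, so nothing remains. Otherwise, put $K'=\lceil m^{(1-3\varepsilon/4)s}\rceil=o(K)$.

The number of $\{0,1\}$-valued $K'$-step functions on $[K]^D$ is at most
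$$(K')^{DK}\,2^{(K')^D}=\exp(o(K^D)),$$
where we use $D\ge2$. By Hoeffding's inequality on the free bits, a fixed function disagrees with a random $\omega$ on less than $1/8$ of $[K]^D$ with probability at most $e^{-K^D/16}$. So some $\omega$ disagrees with each of these functions on at least $1/8$ of $[K]^D$.

Let $g$ be any $K'$-step function on $[m]^D$. Independently choose one uniform label from each signal class on each axis. Restrict $g/B$ to the resulting subgrid and round it to $\{0,1\}$. Each disagreement with $\omega$ forces an error of at least $B/2$ in $g$. Averaging over the chosen labels gives
$$\|f_\omega-g\|_1\ge\frac B{16}\Big(\frac\gamma2\Big)^D .$$
This proves (c).

Let $N=\lfloor(1-\varepsilon)n\rfloor$. For large $m$ we have $N\ge m$ and $\log K'\ge(1+\varepsilon/8)\kappa(N)$. Theorem 2 and the last display give $r_N^{(1)}(f_\omega)\ge c$. Hence every estimator using at most $N$ observations has $L^1$ risk at least $c$ at some relabeling of $f_\omega$. This completes (b). ∎
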